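# Learning to Answer from a Demonstrator Who Reads Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi et al. (2025) showed that $O(\log|\mathcal R|/\varepsilon)$ correct demonstrations suffice for learning to answer with error $\varepsilon$, when correctness is decided by an unknown member of a finite reward class $\mathcal R$. Their bound does not depend on the answer space $\mathcal Y$, and it tolerates adaptively chosen demonstrations. We determine how far this tolerance extends.

Suppose that the prompts are i.i.d. and every answer is correct, but the demonstrator reads all the prompts before answering. We prove that the optimal sample complexity becomes $\Theta(\log|\mathcal R|\log|\mathcal Y|/\varepsilon^2)$, once $|\mathcal R|$ and $|\mathcal Y|$ exceed fixed polynomials in $1/\varepsilon$ and $\log|\mathcal Y|$. With answers of unlimited length it is $\Theta(|\mathcal R|/\varepsilon)$, an exponential increase. Hiding a few unlabeled prompts from the demonstrator restores the $1/\varepsilon$ rate but does not remove the factor $\log|\mathcal Y|$. For large classes, a lookahead of only $B$ prompts costs a factor $\Theta(B)$. The lower bounds hold for all learners.

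## 1 Introduction

When a question has many correct answers, whoever writes the training data has a choice to make. An annotator who receives a file of problems may look through it and then use one technique that happens to solve them all. Every solution is correct, and the problems are still a random sample. We ask how much this can cost the learner.

We work in the model of Joshi et al. (2025). Prompts $x\in\mathcal X$ come from a distribution $\mathcal D$, and an unknown reward $r_\star$ in a known finite class $\mathcal R$ says which answers $y\in\mathcal Y$ are correct. The learner sees one correct answer to each of $m$ prompts and never observes a reward. It must answer a $1-\varepsilon$ fraction of new prompts correctly.

**Adaptive Demonstrations.** The guarantee of Joshi et al. has three attractive features. It is logarithmic in $|\mathcal R|$, it is independent of the answer length $\log|\mathcal Y|$, and it has the fast rate $1/\varepsilon$. It also allows each answer to depend on all earlier prompts and answers.

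One might expect that dependence on later prompts is equally harmless. When correct answers are unique, it makes no difference at all. When they are not, the demonstrator still cannot add, remove or mislabel an example.

**Lookahead and Our Results.** We show that each of the three features is lost. Write $N=|\mathcal R|$ and $L=\log_2|\mathcal Y|$.

- In Section 3, we show that **a demonstrator who reads ahead can force $\Omega(N/\varepsilon)$ samples**. The linear rate of the simple Majority rule is then optimal.
- In Section 4, we prove our main result: **with $L$-bit answers, the optimal sample complexity is $\Theta(L\log(N/L)/\varepsilon^2)$**. The slow rate appears although the data contain no errors.
- In Section 5, we show that **a few held-out unlabeled prompts save exactly one factor of $1/\varepsilon$**. Knowing $\mathcal D$ saves nothing more.
- In Section 6, we show that **a lookahead of $B$ prompts costs a factor $\Theta(B)$**, and that the fast rate fails even with two possible answers.

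| What the demonstrator reads | Sample complexity | Source |
|---|---|---|
| Past and current prompts | $\log N/\varepsilon$ | Joshi et al. |
| Also the next $B-1$ prompts | $B\log N/\varepsilon$ | Theorem 3 |
| All prompts, except an unlabeled held-out set | $L\log(N/L)/\varepsilon$ | Theorem 2 |
| All prompts | $L\log(N/L)/\varepsilon^2$ | Theorem 1(i) |
| All prompts, with unlimited answer length | $N/\varepsilon$ | Theorem 1(ii) |

*Table 1. Worst-case sample complexity at constant confidence. Each entry is tight up to a universal constant in the parameter range of its theorem.*

**Relationship to Joshi et al. (2025).** Their Theorem 6(ii) is stated for any correct answers $y_1,\dots,y_m$, quantified after the prompts are drawn. Its proof is a martingale argument, which assumes that the relevant quantities are adapted to the filtration of the prompts. This covers the first row of Table 1. Without that assumption the statement is false, for their learner and for every other. Their online bounds and their results for i.i.d. demonstrations are unaffected. Section 7 discusses other related work.

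## 2 Setting and Problem Definition

Let $\mathcal X$ be countable, let $\mathcal Y$ be finite, and let $\mathcal R\subseteq\{0,1\}^{\mathcal X\times\mathcal Y}$. A reward $r$ *accepts* $y$ at $x$ if $r(x,y)=1$, and *rejects* it otherwise. The set $\sigma_r(x)$ of accepted answers is always nonempty. The error of a policy $\pi:\mathcal X\to\Delta(\mathcal Y)$ is
$$\operatorname{err}(\pi)=\Pr_{x\sim\mathcal D,\;y\sim\pi(\cdot\mid x)}[r_\star(x,y)=0].$$
For a sample $S=((x_i,y_i))_{i\le m}$, let $K(S)$ be the set of rewards that accept every demonstration.

Our upper bounds extend to optimal demonstrations for $[0,1]$-valued rewards, by replacing each reward with the indicator of its maximizers.

**Definition 1 (Lookahead).** The prompts $x_1,\dots,x_m$ are i.i.d. from $\mathcal D$. A demonstrator with *lookahead $B$* chooses $y_i\in\sigma_{r_\star}(x_i)$ as a function of $(x_j)_{j<i+B}$ and of private randomness. Its rule may depend on $\mathcal D$ and $r_\star$. When $B=\infty$, we say that it has *full lookahead*.

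**Definition 2 (Sample Complexity).** Let $m_B(N,q,\varepsilon,\delta)$ be the least $m_0$ with the following property. For every class with $|\mathcal R|\le N$ and $|\mathcal Y|\le q$, some learner achieves
$$\Pr[\operatorname{err}(\widehat\pi)>\varepsilon]\le\delta$$
for all $m\ge m_0$, all $\mathcal D$, all $r_\star\in\mathcal R$, and all demonstrators with lookahead $B$.

Learners may be randomized, improper and computationally unbounded. Throughout, $L=\log_2q$ and $0<\varepsilon,\delta\le1/128$. In the lower bounds we draw $(\mathcal D,r_\star)$ from a prior, and averaging then gives a fixed hard instance for each learner.

## 3 Why Can Correct Answers Fail to Teach?

### 3.1 Warm-up: A Polynomial Verifier

The demonstrator's strategy is to give an answer that works for the training prompts and is useless elsewhere.

**Proposition 1.** *For every $m$ and every prime power $Q>m$, there are a class with $Q^2$ rewards and a known distribution $\mathcal D$ with the following property. Every learner has expected accuracy at most $(2m+1)/Q$ for some reward and some demonstrator with full lookahead.*

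*Proof.* Let $\mathcal D$ be uniform on $\mathcal X=\mathbb F_Q$. An answer is a pair $(b,c)$ with $b\subseteq\mathbb F_Q$, $|b|\le m$ and $c\in\mathbb F_Q$. Associate with it the polynomial
$$P_{b,c}(t)=c+t\prod_{a\in b}(t-a).$$
Distinct answers give distinct polynomials of degree at most $m+1$. The reward $(p,u)\in\mathbb F_Q^2$ accepts $(b,c)$ at $x$ if $x\in b$ and $P_{b,c}(p)=u$.

Draw $(p,u)$ uniformly. Let $b_\star$ be the set of training prompts. The demonstrator always answers $(b_\star,c_\star)$, where $c_\star$ solves $P_{b_\star,c_\star}(p)=u$. Since $u$ is uniform, the sample is independent of $p$.

At a prompt $x\notin b_\star$, an answer $(b,c)$ is accepted only if $b\ne b_\star$ and $P_{b,c}(p)=P_{b_\star,c_\star}(p)$. This has probability at most $(m+1)/Q$. The prompts in $b_\star$ have mass at most $m/Q$. ∎

For $Q\approx m^2$ we have $\log|\mathcal R|=O(\log m)$. The attainable accuracy is $1-O(\log m/m)$ when $B=1$, and only $O(1/m)$ with full lookahead.

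### 3.2 Multiplying Answer Length by Model Size

A *column* is a string of $h$ data bits followed by one *pad* bit. We use a standard code, constructed in Appendix A.

**Lemma 1.** *For $h\ge1$ and $n=6(h+1)$, there is a map $E$ from columns to $\{0,1\}^n$ such that the codewords of distinct columns differ in at least $n/4$ positions, and flipping the pad bit complements the codeword.*

In the next construction an answer is one column of a table, and a reward stores one code bit of each column. This is the Merlin–Arthur protocol for the index problem (Aaronson and Wigderson, 2009; Chakrabarti et al., 2014), with the learner in the role of a dishonest prover.

**Proposition 2.** *Let $N\ge24$, $q\ge4$ and $\bar L=\min\{L,N\}$. Against full lookahead, even a learner that knows $\mathcal D$ needs*
$$\Omega\!\left(\frac{\bar L\log(eN/\bar L)+\log(1/\delta)}{\varepsilon}\right)$$
*demonstrations for some class with $|\mathcal R|\le N$ and $|\mathcal Y|\le q$.*

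*Proof.* Put $h=\min\{\lfloor L\rfloor,\lfloor N/12\rfloor\}-1$ and $v=\lfloor\log_2(N/n)\rfloor$. Then $h,v\ge1$ and $hv=\Omega(\bar L\log(eN/\bar L))$.

The distribution $\mathcal D$ spreads mass $16\varepsilon$ uniformly over $[h]\times[v]$. The remaining mass is on one prompt where every answer is correct. Answers are columns. The reward $(p,u)\in[n]\times\{0,1\}^v$ accepts $z$ at $(a,j)$ if $z_a=1$ and $E(z)_p=u_j$.

Draw $(p,u)$ uniformly. The demonstrator forms columns $z^1,\dots,z^v$, with $z^j_a=1$ exactly when $(a,j)$ is a training prompt. It sets the pad bits so that $E(z^j)_p=u_j$. It answers $(a,j)$ with $z^j$, and gives a fixed answer at the remaining prompt.

Given the prompts and all these columns, $p$ is still uniform. At an unseen $(a,j)$, any answer with $z_a=1$ differs from $z^j$. Hence every answer there is rejected with probability at least $1/4$.

If $m\le hv/(32\varepsilon)$, each $(a,j)$ is unseen with probability at least $1/2$. The error then has mean at least $2\varepsilon$ and never exceeds $16\varepsilon$. So it exceeds $\varepsilon$ with probability at least $1/15$.

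For the confidence term, take two rewards with disjoint correct answers at one prompt of mass $3\varepsilon$, and identical correct answers elsewhere. If that prompt is unseen, any policy has error above $\varepsilon$ for one of the two. Hence $\delta\ge\frac12(1-3\varepsilon)^m$. ∎

## 4 The Optimal Sample Complexity

When $\mathcal D$ is unknown, Proposition 2 falls short of the truth by a factor $1/\varepsilon$.

**Theorem 1 (Full Lookahead).**

*(i) If $q\ge\varepsilon^{-16}$ and $N\ge\varepsilon^{-10}L$, then*
$$m_\infty(N,q,\varepsilon,\delta)=\Theta\!\left(\frac{L\log(N/L)}{\varepsilon^2}+\frac{\log(1/\delta)}{\varepsilon}\right).$$

*(ii) If $L\ge N\ge24$, then*
$$m_\infty(N,q,\varepsilon,\delta)=\Theta\!\left(\frac{N+\log(1/\delta)}{\varepsilon}\right).$$

### 4.1 Learning Algorithms

For $F\subseteq\mathcal R$, let $\sigma_F(x)=\bigcap_{r\in F}\sigma_r(x)$, with $\sigma_\emptyset(x)=\mathcal Y$. Let $\pi_F(\cdot\mid x)$ be uniform on $\sigma_F(x)$, or uniform on $\mathcal Y$ if that set is empty. The following rule is a hard-elimination version of the policy updates of Moulin et al. (2025).

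> **Algorithm 1.** Start with $F=\emptyset$. While some $r\in K(S)$ satisfies
> $$\frac1m\sum_{i=1}^m\Pr_{y\sim\pi_F(\cdot\mid x_i)}[r(x_i,y)=0]>\frac\varepsilon2,$$
> add $r$ to $F$. Return $\pi_F$.

*Proof of the upper bound in (i).* Each addition lowers $\frac1m\sum_i\ln|\sigma_F(x_i)|$ by more than $\varepsilon/2$. This quantity starts at no more than $\ln q$. It stays nonnegative, because $y_i\in\sigma_F(x_i)$. So the final set has size at most $f=\lceil2L/\varepsilon\rceil\le N$. Since $r_\star\in K(S)$, the returned policy has training error at most $\varepsilon/2$ under $r_\star$.

For a fixed $F$, this training error depends only on the prompts. If $\operatorname{err}(\pi_F)>\varepsilon$, it is at most $\varepsilon/2$ with probability at most $e^{-m\varepsilon/8}$. There are at most $(eN/f)^f$ candidate sets, so
$$m\ge\frac8\varepsilon\Big(f\ln\frac{eN}f+\ln\frac1\delta\Big)$$
suffices. ∎

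*Proof of (ii).* The lower bound is Proposition 2. For the upper bound, take a union bound over all $F\subseteq\mathcal R$. With probability at least $1-2^Ne^{-m\varepsilon}$, every $F$ with a common answer at all training prompts has a common answer on a set of mass at least $1-\varepsilon$. So any rule that outputs a common answer of $K(S)$ whenever one exists attains the bound. The Majority rule of Joshi et al. is such a rule. ∎

### 4.2 A Class That Forces the Slow Rate

One table spoils about $hv$ unseen prompts for the learner. We now use about $1/\varepsilon$ groups of rewards, each with its own storage, and aim their combined storage at the one true reward.

There are two difficulties. The learner must not be able to tell which reward is the target. Also, pointing to the target takes about $\log(1/\varepsilon)$ bits per prompt, while a tight bound allows only a constant amount of a group's storage per prompt. We hide the pointers with random masks that are part of the unseen prompts. We store each pointer one bit per level of a tree, where deeper levels have more room.

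Fix an integer $G\ge1$ and powers of two $h$ and $v$. Put $d=4\lceil\log_4(2G)\rceil$, and for $0\le i\le d$ put
$$h_i=\max\{1,h2^{-\lfloor i/4\rfloor}\},\qquad v_i=\max\{1,v2^{-\lfloor i/4\rfloor}\}.$$
We use the code $E$ of Lemma 1, extending shorter data strings by zeros.

**Tables.** There are $2G$ complete binary trees of depth $d$, indexed by a *side* $s\in\{0,1\}$ and by $g\in[G]$. A leaf is a string $\lambda\in\{0,1\}^d$, and its ancestor at depth $i$ is the prefix $\lambda^{\le i}$. A *table* $T$ stores $v_i$ columns at every node of depth $i$. Each has $h_i$ data bits and a pad bit.

**Prompts.** A *slot* is a tuple $\tau=(g_0,g_1,a,j)\in[G]^2\times\mathbb Z_h\times\mathbb Z_v$. At a node of depth $i$, it *addresses* column $j\bmod v_i$, and data bit $a\bmod h_i$ of that column. A prompt is a slot together with a *mask* $\mu=(\mu_0,\mu_1)\in\{0,1\}^d\times\{0,1\}^d$.

**The walk.** Given a table and a prompt, place tokens at the roots of the trees $(0,g_0)$ and $(1,g_1)$. At depth $i<d$, let $b_s$ be the addressed bit under the token on side $s$. Both tokens descend, the one on side $s$ to the child $b_{1-s}\oplus\mu_{s,i+1}$. Thus each tree steers the token in the other. For fixed $T$ and $\tau$, every pair of leaves is reached by exactly one mask.

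**Answers.** An answer lists a column $z_{s,i}$ with $h_i$ data bits for each side $s$ and each $0\le i\le d$. Reading the addressed bits from these columns defines a *claimed walk*. The answer is *admissible* if the addressed bit of $z_{0,d}$ is $1$. The *truthful* answer for $T$ lists the addressed columns along the actual walk.

**Rewards.** A reward is a tuple $(s,g,\lambda,p,u)$. Here $\lambda$ is a leaf of tree $(s,g)$, $p\in[n]$, and $u$ consists of bits $u_{i,j}$ for $0\le i\le d$ and $j\in\mathbb Z_{v_i}$. The reward rejects all inadmissible answers. It rejects an admissible answer exactly when $g_s=g$ and, at some depth $i$, the claimed token on side $s$ is at $\lambda^{\le i}$ and
$$E(z_{s,i})_p\ne u_{i,\,j\bmod v_i}.$$
A correct answer always exists: set all data bits to $1$ and adjust the pads.

Write $r_T(s,g,\lambda,p)$ for the reward whose $u$ consists of the $p$-th code bits of the columns that $T$ stores along the path to $\lambda$.

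**Lemma 2.** *Fix $T$ and a prompt whose walk ends at $(\lambda_0,\lambda_1)$.*

*(a) If the addressed bit at $\lambda_0$ is $1$, then every reward $r_T(s,g,\lambda,p)$ accepts the truthful answer.*

*(b) If that bit is $0$, then every answer is rejected by $r_T(s,g_s,\lambda_s,p)$ for at least $n/4$ of the pairs $(s,p)$.*

*Proof.* In case (a), the truthful answer is admissible and passes every check.

In case (b), it suffices to consider an admissible answer, which cannot be truthful. Take the least $i$ at which some $z_{s,i}$ differs from the truthful column. The claimed walk is correct through depth $i$, so its token on side $s$ is at $\lambda_s^{\le i}$. The check at that depth fails for at least $n/4$ values of $p$. ∎

**Proposition 3.** *For this class and any $m\le G^2hv/2$, every learner satisfies*
$$\Pr\Big[\operatorname{err}(\widehat\pi)>\frac1{128G}\Big]>\frac1{128}$$
*for some $\mathcal D$, some $r_\star$, and some demonstrator with full lookahead.*

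Appendix B proves Proposition 3 and derives the lower bound of Theorem 1(i) from it.

## 5 Held-Out Prompts Restore the Fast Rate

Suppose that the learner also receives unlabeled prompts $x'_1,\dots,x'_{m'}$, i.i.d. from $\mathcal D$, which the demonstrator never saw. Discarding some of the demonstrated answers does not create such prompts, since the remaining answers may depend on them.

The next algorithm runs the doubling step of Joshi et al. on the held-out prompts. That step needs no demonstrations.

> **Algorithm 2.** Give weight $1$ to each reward in $K(S)$. For $t=1,\dots,m'$:
> 1. Let $\pi_t$ choose, at each prompt, an answer rejected by the least total weight.
> 2. Double the weight of every reward that rejects $\pi_t(x'_t)$ at $x'_t$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_{m'}$.

**Theorem 2 (Held-Out Prompts).** *Let $N\ge24$, $q\ge4$ and $\bar L=\min\{L,N\}$. Against full lookahead,*
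$$m=O\!\left(\frac{\bar L\log(eN/\bar L)+\log(1/\delta)}{\varepsilon}\right)$$
*demonstrations and $m'=O(\log(N/\delta)/\varepsilon)$ held-out prompts suffice. The bound on $m$ is optimal even if $\mathcal D$ is known.*

The proof rests on a uniform convergence statement. For a distribution $w$ on $\mathcal R$, let
$$\ell_w(x)=\min_{y\in\mathcal Y}\,w\{r:r(x,y)=0\}$$
be the weight that even the best answer fails to satisfy.

**Lemma 3 (Agreement Generalizes).** *Let $\Lambda=\lceil\ln q\rceil+2$. With probability at least $1-\delta$ over the prompts, every $w$ with $\ell_w(x_1)=\dots=\ell_w(x_m)=0$ satisfies*
$$\mathbb E_{x\sim\mathcal D}\,\ell_w(x)\le\eta:=\frac{2^{12}}m\Big(\Lambda\ln\big(e+eN/\Lambda\big)+\ln\frac2\delta\Big).$$

Treating each dyadic scale of $\ell_w$ separately would lose a logarithmic factor. We avoid this by charging all scales to one telescoping sum of mutual informations. Both proofs are in Appendix C.

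## 6 Limited Lookahead and Few Answers

An annotator may see the prompts one page at a time. The cost is then proportional to the size of a page.

**Theorem 3 (Limited Lookahead).** *There is a universal constant $C$ such that, if $N\ge(B/\varepsilon)^C$ and $L\ge CB\log(\varepsilon^{-1}\log N)$, then*
$$m_B(N,q,\varepsilon,1/128)=\Theta(B\log N/\varepsilon).$$

The loss of the fast rate does not depend on long answers.

**Theorem 4 (Few Answers).** *Fix $k\ge2$ and $\delta<1/(12k)$. For all sufficiently small $\varepsilon$, some class with $|\mathcal Y|=k$ and $|\mathcal R|\le1/\varepsilon$ requires $\Omega_k(\varepsilon^{-2+1/k})$ demonstrations against full lookahead.*

With two answers this gives $\Omega(\varepsilon^{-3/2})$, for a class that needs only $O(\varepsilon^{-1}\log(1/\varepsilon))$ demonstrations when $B=1$. Both theorems are proved in Appendix D.

## 7 Comparison with Earlier Work

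**Learning from Demonstrations.** Chakraborty and Ma (2026) prove a $1/\varepsilon^2$ lower bound for i.i.d. *suboptimal* demonstrations, where the learner must detect a small bias. Our demonstrator is always correct, so the slow rate has a different cause.

Hanneke et al. (2026) characterize learnability from independently drawn correct labels when the correct sets have bounded size. Their characterization uses intersections of hypotheses, as Algorithm 1 does. Pour et al. (2026) characterize online mistake bounds and derive batch bounds from them. For finite classes and correct demonstrations, the $O(\log N/\varepsilon)$ upper bound holds in the batch models of all these papers. Their lower bounds therefore cannot imply ours.

**Adversaries Who See the Sample.** Blanc and Valiant (2025) show that subsampling reduces sample-adaptive corruption to oblivious corruption. The overhead is polynomial in the sample size and in the logarithm of the domain size. This general result does not identify the rate for our problem.

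Larsen et al. (2026) study an adversary who sees the sample and inserts correctly labeled examples, and they show that this degrades optimal classification algorithms. Our demonstrator leaves the prompts untouched.

**Techniques.** Besides the Merlin–Arthur protocol credited in Section 3.2, the walk in Section 4.2 is a form of pointer chasing (Nisan and Wigderson, 1993). The proof of Lemma 3 uses the supersample of Steinke and Zakynthinos (2020). Its accounting across scales was suggested by the lower bound for priority encoding of Albanese et al. (1996).

## 8 Summary and Open Issues

The logarithmic, length-free, fast rate for learning to answer requires a restriction on how the correct answers are chosen. We found the optimal rates when the demonstrator can read ahead, with and without held-out prompts. Two directions remain open.

**Intermediate Ranges.** For a fixed number $k$ of answers, the exponent of $1/\varepsilon$ lies between $2-1/k$ and $2$, and we do not know its value. Theorem 1 also leaves open the range $L<N<\varepsilon^{-10}L$. We have not optimized the exponents in its hypotheses.

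**Natural Verifiers.** Our hard classes are built from codes and hash functions. It would be useful to know which linear or neural reward classes are vulnerable to lookahead.

## Appendix A Technical Preliminaries

We use three standard facts.

- **Chernoff bounds.** A sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ and $\Pr[|Z-\mu|>\mu/3]\le2e^{-\mu/27}$.
- **Paley–Zygmund.** For $Z\ge0$, we have $\Pr[Z>\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$.
- **Donsker–Varadhan.** If $\widetilde A$ has the law of $A'$ and is independent of $A$, then $I(A;A')\ge\mathbb Ef(A,A')-\ln\mathbb Ee^{f(A,\widetilde A)}$ for every bounded $f$.

*Proof of Lemma 1.* Encode data $z$ with pad $c$ as $Az+c\mathbf1$ over $\mathbb F_2$, where $A$ is a uniformly random $n\times h$ matrix. For $z\ne0$, Hoeffding's inequality shows that the weight of $Az$ lies outside $[n/4,3n/4]$ with probability at most $2e^{-n/8}$. Since $2^{h+1}e^{-n/8}<1$, some $A$ works for all $z\ne0$. ∎

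**Lemma 4 (Online to Batch).** *Suppose that each $x_t\sim\mathcal D$ is independent of the history that determines the deterministic policy $\pi_t$. Let $M$ count the rounds in which $r_\star$ rejects $\pi_t(x_t)$. Then, with probability at least $1-\delta$,*
$$\sum_t\operatorname{err}(\pi_t)\le2M\ln2+2\ln(1/\delta).$$

*Proof.* If $M_t$ indicates a mistake in round $t$, then
$$\mathbb E[2^{-M_t}\mid\text{history}]=1-\operatorname{err}(\pi_t)/2\le e^{-\operatorname{err}(\pi_t)/2}.$$
So $2^{-M}\exp(\sum_t\operatorname{err}(\pi_t)/2)$ has mean at most $1$. Apply Markov's inequality. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 3

We first define a joint law of the instance and the sample. We then check that a legitimate demonstrator produces it, and finally bound the learner's error.

**The experiment.**

1. Draw the following independently and uniformly: a tuple $(s_\star,g_\star,\lambda_\star,p_\star)$; slots $\tau_1,\dots,\tau_m$; all pad bits of $T$; all data bits of $T$ at depths below $d$, that is, at depths $0,\dots,d-1$; and an initial mask $\mu(\tau)$ for every slot. Call $\tau_1,\dots,\tau_m$ *seen*, and write $\bar s=1-s_\star$.

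2. Call a slot $\tau$ a *candidate* if it is unseen and $g_{s_\star}=g_\star$. Its *partner leaf* $\nu(\tau)$ in the tree $(\bar s,g_{\bar s})$ is defined by
$$\nu_{i+1}=\mu_{\bar s,i+1}(\tau)\oplus\big(\text{bit addressed by $\tau$ at node }\lambda_\star^{\le i}\text{ of tree }(s_\star,g_\star)\big).$$
Its *cells* are the $d$ bit locations that it addresses at the nodes $\nu^{\le0},\dots,\nu^{\le d-1}$.

3. Call a candidate *planted* if it shares no cell with another candidate. For each planted slot, overwrite $\mu_{s_\star}(\tau)$ by the XOR of $\lambda_\star$ with the contents of its cells. By induction on the depth, its walk now ends at $\lambda_\star$ on side $s_\star$ and at $\nu(\tau)$ on side $\bar s$.

4. Let $x_\tau=(\tau,\mu(\tau))$, and let $\mathcal D$ be uniform on these $G^2hv$ prompts. The training prompts are $x_{\tau_1},\dots,x_{\tau_m}$.

5. Set a data bit at a leaf on side $0$ to $1$ exactly when the walk of some training prompt ends there and addresses it. Set all other leaf data bits to $0$.

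6. Let $r_\star=r_T(s_\star,g_\star,\lambda_\star,p_\star)$. The demonstrations are the truthful answers.

By step 5 and Lemma 2(a), all demonstrations are correct.

**The prompts are i.i.d.** Condition on $(s_\star,g_\star,\lambda_\star,p_\star)$, on $\tau_1,\dots,\tau_m$, and on the non-leaf data bits of side $s_\star$. The half-masks $\mu_{\bar s}(\tau)$ are never overwritten, so they are independent and uniform. Condition on them as well. This determines the planted slots and their cells.

For a slot that is not planted, $\mu_{s_\star}(\tau)$ keeps its uniform initial value. For the planted slots, these half-masks are shifts of disjoint sets of uniform table bits on side $\bar s$. Hence all final masks are independent and uniform.

Next condition also on all data bits and masks. Each bit of the vector $u$ of $r_\star$ is then uniform and independent of the others, because it has its own pad bit.

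It follows that $(\mathcal D,r_\star)$ is independent of $(\tau_1,\dots,\tau_m)$. Given $(\mathcal D,r_\star)$, the training prompts are therefore i.i.d. from $\mathcal D$. A demonstrator with full lookahead can realize the experiment: it draws $T$ from its conditional law given $\mathcal D$, $r_\star$ and the training prompts, and answers truthfully.

**What the learner knows.** Let $W$ consist of $T$, the training prompts, and the learner's randomness. Then $\widehat\pi$ is a function of $W$. Masks of seen slots are never overwritten, so $W$ is determined without using $(s_\star,g_\star,\lambda_\star,p_\star)$ or the initial masks of unseen slots. Given $W$, all of these variables remain independent and uniform.

**Planting usually succeeds.** Given $W$ and $(s_\star,g_\star,\lambda_\star,p_\star)$, the partner leaves of the candidates are independent and uniform. Fix a candidate $\tau$ and its partner leaf.

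At depth $i$, the number of other candidates with the same partner tree and the same address is at most
$$(h/h_i)(v/v_i)-1\le4^{\lfloor i/4\rfloor}-1.$$
Each of them reaches the same node with probability $2^{-i}$. So $\tau$ fails to be planted with probability at most
$$\sum_{i\ge0}(4^{\lfloor i/4\rfloor}-1)2^{-i}=\frac{15}8\Big(\frac43-\frac{16}{15}\Big)=\frac12.\tag{1}$$

**The error at an unseen slot.** Fix $W$ and an unseen slot $\tau=(g_0,g_1,a,j)$. Call a leaf of tree $(0,g_0)$ *closed* if the bit that $\tau$ addresses there is $0$. At most $G4^{d/4}\le2^d/2$ slots share both $g_0$ and the depth-$d$ address with $\tau$. Each of them sets at most one leaf bit. So at least half of the leaves are closed.

For leaves $\lambda_0,\lambda_1$, a side $s$ and a position $p$, consider the event
$$(s_\star,g_\star,\lambda_\star,p_\star)=(s,g_s,\lambda_s,p),\qquad\nu(\tau)=\lambda_{1-s},\qquad\tau\text{ is planted}.$$
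These events are disjoint. By (1), each has conditional probability at least
$$\frac1{2G\,2^d\,n}\cdot\frac1{2^d}\cdot\frac12=\frac1{4Gn4^d}.$$

On this event, $r_\star=r_T(s,g_s,\lambda_s,p)$, and $x_\tau$ is the unique prompt with slot $\tau$ whose walk ends at $(\lambda_0,\lambda_1)$. That prompt does not depend on $s$ or $p$. If $\lambda_0$ is closed, Lemma 2(b) shows that every answer to it is rejected for at least $n/4$ pairs $(s,p)$. Therefore
$$\Pr\big[g_{s_\star}=g_\star\text{ and $r_\star$ rejects }\widehat\pi(x_\tau)\,\big|\,W\big]\ge\frac{4^d}2\cdot\frac n4\cdot\frac1{4Gn4^d}=\frac1{32G}.$$

**Conclusion.** Let $Z$ be the contribution to $\operatorname{err}(\widehat\pi)$ from slots with $g_{s_\star}=g_\star$. Then $0\le Z\le1/G$. At least half of all slots are unseen, so $\mathbb EZ\ge1/(64G)$. Hence $\Pr[Z>1/(128G)]\ge1/127$. ∎

### B.2 The Lower Bound in Theorem 1(i)

We have $\sum_ih_i\le8h+d+1$ and $\sum_iv_i\le8v+d+1$. Also $n\le12h$ and $2^d\le64G^2$. Thus
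$$|\mathcal Y|=2^{2\sum_i(h_i+1)}\le2^{28}G^8\,2^{16h},\qquad|\mathcal R|\le2G\,2^d\,n\,2^{\sum_iv_i}\le2^{18}G^5h\,2^{8v}.$$

Take $G=\lfloor1/(128\varepsilon)\rfloor$. Let $h$ and $v$ be the largest powers of two that are at most $L/32$ and $\log_2(N/L)/16$, respectively. The hypotheses ensure that both exist, and that
$$|\mathcal Y|\le\varepsilon^{-8}\sqrt q\le q,\qquad|\mathcal R|\le\varepsilon^{-5}L\sqrt{N/L}\le N.$$
Proposition 3 gives $m_\infty>G^2hv/2=\Omega(L\log(N/L)/\varepsilon^2)$. The confidence term comes from Proposition 2. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Lemma 3

**Symmetrization.** Suppose that a violating $w$ exists with probability greater than $\delta$. Since $m\eta\ge8$, its total loss on $m$ further independent prompts is at least $m\eta/2$ with probability at least $1/2$.

Pair the two samples and swap within each pair at random. By averaging, there are fixed prompts $(z_{i,b})_{i\le m,\,b\in\{0,1\}}$ and a set $\Omega\subseteq\{0,1\}^m$ of density at least $\delta/2$ with the following property. Each $U\in\Omega$ has a distribution $w_U$ on $\mathcal R$ such that
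$$\ell_{w_U}(z_{i,U_i})=0\ \text{ for all }i,\qquad\sum_i\ell_{w_U}(z_{i,1-U_i})\ge m\eta/2.\tag{2}$$

Draw $U$ uniformly from $\Omega$. Given $U$, let $A_t$ and $A'_t$ be two independent lists of $t$ i.i.d. draws from $w_U$. All sums over $t$ below range over $t_0,2t_0,4t_0,\dots$, where $t_0=16\Lambda$.

**An information budget.** Put $\Phi(t)=I(U;A_t)$. Conditional independence gives $I(A_t;A'_t)=2\Phi(t)-\Phi(2t)$. The multiset of draws is sufficient for $U$, so
$$\Phi(t)\le\ln\binom{N+t}{t}\le t\ln(e+eN/t).$$
Consequently,
$$\sum_t\frac{I(A_t;A'_t)}t=2\sum_t\Big(\frac{\Phi(t)}t-\frac{\Phi(2t)}{2t}\Big)\le\frac{2\Phi(t_0)}{t_0}\le2\ln(e+eN/\Lambda).\tag{3}$$

**A test of dependence.** A list *blocks* a prompt if every answer there is rejected by at least one entry. It *flags* the prompt if every answer is rejected by at least $8\Lambda$ entries. By (2), a list drawn from $w_U$ never blocks or flags $z_{i,U_i}$. Define
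$$f(A,A')=\sum_{(i,b):\ A'\text{ flags }z_{i,b}}\ln\Big(\frac12+\mathbf1[A\text{ blocks }z_{i,b}]\Big).$$

Let $\widetilde A$ have the law of $A'_t$ and be independent of $(U,A_t)$. It flags at most one member of each pair, and
$$e^{f(A_t,\widetilde A)}\le\prod_{(i,b):\ \widetilde A\text{ flags }z_{i,b}}\Big(\frac12+\mathbf1[U_i\ne b]\Big).$$
For fixed $\widetilde A$, this product has mean $1$ when $U$ is uniform on the whole cube. So its mean is at most $2/\delta$ when $U$ is uniform on $\Omega$. The Donsker–Varadhan inequality gives
$$\mathbb Ef(A_t,A'_t)\le I(A_t;A'_t)+\ln(2/\delta).\tag{4}$$

**The contribution of one prompt.** Fix $U$ and a prompt $z$ with $\ell=\ell_{w_U}(z)>0$. Let $\alpha_t$ be the probability that $A'_t$ flags $z$. Let $\beta_t$ be the probability that $A_t$ does not block $z$, so that $\beta_t\le qe^{-t\ell}$. The expected contribution of $z$ to $f$ is
$$\gamma_t=\alpha_t\big(\ln\tfrac32-\beta_t\ln3\big).$$
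We bound it as follows.

- If $t\ell\ge\Lambda$, then $\beta_t\le e^{-2}$, and so $\gamma_t\ge\alpha_t/4\ge0$.
- One value of $t$ has $16\Lambda\le t\ell<32\Lambda$. For it, a Chernoff bound gives $\alpha_t\ge1-qe^{-2\Lambda}\ge1/2$. Hence $\gamma_t/t\ge2^{-8}\ell/\Lambda$.
- If $t\ell<\Lambda$, then $\gamma_t\ge-\alpha_t$. Considering only the best answer at $z$ gives
$$\alpha_t\le\Big(\frac{et\ell}{8\Lambda}\Big)^{8\Lambda}\le2^{-16}\Big(\frac{t\ell}\Lambda\Big)^2.$$
These values of $t$ sum to at most $2\Lambda/\ell$. Their total contribution to $\sum_t\gamma_t/t$ is therefore at least $-2^{-15}\ell/\Lambda$.

Thus $\sum_t\gamma_t/t\ge2^{-9}\ell/\Lambda$. Prompts with $\ell=0$ contribute nothing.

Sum over the prompts, and use (2), (3), (4) and $\sum_t1/t=1/(8\Lambda)$. We obtain
$$\frac{m\eta}{2^{10}\Lambda}\le2\ln(e+eN/\Lambda)+\frac{\ln(2/\delta)}{8\Lambda}.$$
This contradicts the definition of $\eta$. ∎

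### C.2 Proof of Theorem 2

The lower bound is Proposition 2. If $L\ge N$, the upper bound is Theorem 1(ii). So assume $L<N$, in which case $\Lambda\ln(e+eN/\Lambda)=O(L\log(eN/L))$.

Condition on a sample $S$ for which the conclusion of Lemma 3 holds, and run Algorithm 2. Let $W_t$ be the total weight in round $t$, and let $w_t$ be the normalized weights. Since $w_t$ is supported on $K(S)$, it has zero loss at every training prompt. Hence $\mathbb E_{\mathcal D}\ell_{w_t}\le\eta$.

The update gives $W_{t+1}=W_t(1+\ell_{w_t}(x'_t))$, so $\mathbb EW_{m'+1}\le Ne^{m'\eta}$. If $r_\star$ rejects $M$ of the chosen answers, its final weight is $2^M$. By Markov's inequality, with probability at least $1-\delta$,
$$M\ln2\le\ln(N/\delta)+m'\eta.$$
Lemma 4 now shows that, with overall probability at least $1-3\delta$,
$$\operatorname{err}(\widehat\pi)\le2\eta+\frac{2\ln N+4\ln(1/\delta)}{m'}.$$
Replacing $\delta$ by $\delta/3$ gives the theorem. ∎

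## Appendix D Proofs for Section 6

### D.1 Proof of Theorem 3

**Upper bound.** Keep only the examples numbered $1,B+1,2B+1,\dots$. Each kept prompt is independent of the earlier kept examples. By Theorem 4 of Joshi et al., their online rule makes at most $\log_2N$ mistakes on any sequence of correct demonstrations. Lemma 4 then shows that $O(\log N/\varepsilon)$ kept examples suffice for the uniform mixture of its policies.

**The hard class.** Put $Q=\lfloor1/(8\varepsilon)\rfloor$ and $J=\lfloor(Q\ln N)/4\rfloor\ge Q$. Let $\mathcal D$ be uniform on a set $\mathcal X$ of $2JB$ prompts. An answer is a pair $(b,c)$ with $b\subseteq\mathcal X$, $|b|\le B$ and $c\in[Q]$. Then $|\mathcal Y|\le Q(2eJ)^B\le q$.

Each of $N$ rewards $r$ has a function $H_r$ from such sets $b$ to $[Q]$. It accepts $(b,c)$ at $x$ if $x\in b$ and $H_r(b)\ne c$. We choose these functions to satisfy the following property.

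> $(\ast)$ Take any list of at most $J$ answers $(b_t,c_t)$ with distinct sets $b_t$. Let $r$ be uniform among the rewards with $H_r(b_t)\ne c_t$ for all $t$. Then, for any two further distinct sets $b$ and $b'$, each value of $(H_r(b),H_r(b'))$ has probability between $1/(2Q^2)$ and $2/Q^2$.

Independent uniformly random functions work. For a fixed list and fixed $(b,c),(b',c')$, the number of qualifying rewards is binomial, with mean at least
$$N(1-1/Q)^J/Q^2\ge\sqrt N/Q^2.$$
There are $\exp(O(JB\log J))$ such counts. For $C$ large, a Chernoff bound and a union bound place all of them within a factor $1\pm1/3$ of their means. This gives $(\ast)$.

**The demonstrator.** Let $m\le JB$, and draw $r_\star$ uniformly. Split the prompts into consecutive blocks of size at most $B$. On a block with prompt set $b$, the demonstrator gives the single answer $(b,c)$, where $c$ is uniform on $[Q]\setminus\{H_{r_\star}(b)\}$. If a set recurs, it repeats its earlier answer. This demonstrator has lookahead $B$, and the posterior of $r_\star$ is the distribution in $(\ast)$.

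**The error.** Condition on the sample and on the learner's policy. Fix $JB$ unseen prompts, and let $Z$ be the average error on them. We may assume that the policy only outputs answers with $x\in b$, since all others are always rejected. At an unseen prompt, such a set $b$ was never demonstrated. So $(\ast)$ gives $\mathbb EZ\ge1/(2Q)$.

Draw two of these prompts independently, and an answer to each. The two answers have the same set $b$ with probability at most $B/(JB)\le1/Q$. Hence $(\ast)$ gives
$$\mathbb EZ^2\le\frac2{Q^2}+\frac1Q\cdot\frac2Q=\frac4{Q^2}.$$
By Paley–Zygmund, $\operatorname{err}(\widehat\pi)\ge Z/2>1/(8Q)\ge\varepsilon$ with probability at least $1/64$. So more than $JB=\Omega(B\log N/\varepsilon)$ demonstrations are needed. ∎

### D.2 Proof of Theorem 4

Let $Q=\lfloor(3\varepsilon)^{-1/k}\rfloor$. Choose a prime $G$ between $Q^{k-1}/(8k)$ and $Q^{k-1}/(4k)$. For small $\varepsilon$, such a prime exists and $G\ge k$.

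**The class.** The answers are $0,\dots,k-1$. A *group* is a pair $(s,g)$ with $0\le s<k$ and $g\in\mathbb F_G$. For $\alpha,\beta\in\mathbb F_G$, a *line* consists of the $k$ groups $(s,g_s)$ with $g_s=\alpha+s\beta$. Each group lies on $G$ lines, and distinct lines share at most one group.

Each line has $Q$ slots. A prompt is a slot with a mask $\mu\in[Q]^k$. The rewards are the triples $(s,g,c)$ with $c\in[Q]$, so there are $N=kGQ\le1/(12\varepsilon)$ of them. At a prompt, answer $s$ is rejected only by the reward $(s,g_s,\mu_s)$.

**The experiment.** Draw independently and uniformly a map $T$ from groups to $[Q]$, a group $(s_\star,g_\star)$, the $m$ training slots, and an initial mask for every slot. Let $r_\star=(s_\star,g_\star,T(s_\star,g_\star))$.

Call a slot *planted* if its line contains $(s_\star,g_\star)$ and it is the unique unseen slot on that line with $\mu_{s_\star}=T(s_\star,g_\star)$. For each planted slot, overwrite $\mu_s$ by $T(s,g_s)$ for all $s\ne s_\star$. These overwrites use distinct entries of $T$. So the final masks are independent and uniform, given $r_\star$ and the training slots.

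Let $\mathcal D$ be uniform on the slots with their final masks. As in Appendix B.1, the training prompts are i.i.d. from $\mathcal D$, and the demonstrator can draw $T$ from its conditional law.

Call a prompt *stuck* if $\mu_s=T(s,g_s)$ for all $s$. At a prompt that is not stuck, the demonstrator gives the least $s$ with $\mu_s\ne T(s,g_s)$. At a stuck prompt it answers $0$, unless $r_\star$ rejects $0$, in which case it answers $1$. All these answers are correct.

**The error.** Let $W$ consist of $T$, the training prompts and the learner's randomness. Given $W$, the group $(s_\star,g_\star)$ and the initial masks of unseen slots are independent and uniform.

Call a group *spoiled* if it lies on the line of a stuck training prompt. Whenever $(s_\star,g_\star)$ is unspoiled, the demonstrations are the same function of $W$, and so is $\widehat\pi$.

Suppose $m\le G^2Q/4$. A fixed slot is seen with probability at most $1/4$. Its line contains a spoiled group with probability at most $kGQ\cdot Q^{-k}\le1/4$. Fix $W$ for which neither happens. For each $s$, the probability that $(s_\star,g_\star)=(s,g_s)$ and the slot is planted is at least
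$$\frac1{kG}\cdot\frac1Q\Big(1-\frac1Q\Big)^{Q-1}\ge\frac1{3N}.$$
These $k$ events produce the same stuck prompt and the same policy, and each answer is rejected under one of them.

The error on planted slots therefore has mean at least $1/(6N)$. It never exceeds $k/N$, since at most $G$ slots are planted. So it exceeds $1/(12N)\ge\varepsilon$ with probability at least $1/(12k)$. Finally, $G^2Q/4=\Omega_k(Q^{2k-1})=\Omega_k(\varepsilon^{-2+1/k})$. ∎
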